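# Optimal rates for nonparametric estimators over metric graphs, uniformly in the graph

Claude

*Autonomous unpublished manuscript*

## Summary

Clemente, Arnone, Mateu and Sangalli (2026) obtained the rate $n^{-2/3}$ for regression and density estimators with a second-derivative penalty on a fixed metric graph. We show that the same estimators, suitably tuned, have risk of order $n^{-4/5}$ whenever the regression function or log-density has finite penalty, and that this exponent is optimal. The upper bounds hold for every sample size and every finite connected graph, and depend on the graph only through its total length. In regression, the locations may be drawn independently from any distribution, the error being integrated against that distribution. In density estimation, no bound on the true or estimated log-density is assumed. We characterize by covering numbers the sequences of graphs of unit length on which regression can be faster than $n^{-4/5}$. For all trees and square grids without Dirichlet vertices, we determine the minimax regression risk under the least favourable design, up to absolute constants and at every sample size, and show that the penalized estimator attains it.

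*Some key words:* Metric graph, minimax risk, nonparametric density estimation, nonparametric regression, Poincaré inequality, roughness penalty

## 1. Introduction

On an interval, the accuracy of estimators with a roughness penalty has long been understood. For a target with two square-integrable derivatives, the optimal order of the squared error is $n^{-4/5}$, and spline estimators attain it (Stone, 1982; Cox, 1984; Speckman, 1985). Silverman (1982) and Gu & Qiu (1993) developed the corresponding theory for log-densities. More generally, rates follow from the growth of the eigenvalues of the penalty relative to the sampling distribution (Caponnetto & De Vito, 2007). Kirichenko & van Zanten (2018) obtained minimax bounds on combinatorial graphs under an assumption of this kind.

For data on road or river networks, the available methods include heat kernel estimators (McSwiggan et al., 2017), penalized splines (Schneble & Kauermann, 2022) and Gaussian fields (Bolin et al., 2024). The closest work to ours is Clemente et al. (2026), who penalize the second derivative under Neumann–Kirchhoff vertex conditions. Their Corollary 3 gives mean squared error $O(n^{-2/3})$ in regression. It requires a design with discrepancy $o(n^{-2/3})$ from a smooth positive density, which excludes independently sampled locations. Their Theorem 7 gives the same rate, in probability, for density estimation, under an assumption involving the estimator itself. Bolin et al. (2026) have since shown how to compute the regression estimator exactly.

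On a fixed graph with a regular design, Weyl's law and the classical theory already point to the exponent $4/5$. Such asymptotics, however, take effect only when the smoothing scale is shorter than the edges. The London application of Clemente et al. (2026) has 1601 observations on about 96 000 edges. Results for this regime need constants that do not deteriorate with the number of edges, their lengths or the vertex degrees.

This paper provides such results. Let the graph be connected with total length $L$, let the penalty of the target be at most $R^2$, and let the noise variance be at most $\sigma^2$. For independent locations from any distribution, and an explicit smoothing parameter, we bound the prediction risk of the regression estimator by
$$9\left\{(R^2L^3)^{1/5}\left(\frac{\sigma^2}{n}\right)^{4/5}+\frac{R^2L^3+\sigma^2}{n}\right\}.$$
A bound of the same form holds for the expected symmetrized Kullback–Leibler loss of the density estimator. For deterministic designs on a fixed graph, discrepancy $O(n^{-1/5})$ from a density bounded below suffices for the rate $n^{-4/5}$. These results extend to spectral penalties of every order $s\ge1$, which addresses a question raised in the discussion of Clemente et al. (2026). We then describe how geometry makes regression easier than this worst case, through a covering criterion for general graphs and matching upper and lower bounds for trees and grids.

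Several of our tools come from earlier work. Solomyak (2003) and Friedlander (2005) cut a graph into a tree to obtain first-order estimates depending only on total length. Evans et al. (2001) estimated approximation numbers of first-order operators by counting subtrees. Products of radius and volume, as in Theorem 1, appear in the heat kernel bounds of Barlow et al. (2001). Belkin (2018) used uniform approximation to bound eigenvalues for all sampling distributions at once. The proof of Theorem 3 adapts the exchangeability argument of Mourtada & Rosasco (2022), that of Theorem 4 uses a sampling inequality in the manner of Utreras (1988), and the lower bounds use Assouad's method (see Tsybakov, 2009).

## 2. Metric graphs and Poincaré inequalities

### 2.1. *Metric graphs and functional spaces*

Let $G$ be a connected metric graph with a finite edge set $E$, total length $L\in(0,\infty)$ and shortest path distance $d$. Integrals with no indicated measure are with respect to length. The space $H^1(G)$ consists of the continuous functions that are $H^1$ on each edge.

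Fix a possibly empty set $V_D$ of boundary vertices. Consider the operator $u\mapsto-u''$ on continuous, edgewise $H^2$ functions that vanish on $V_D$ and satisfy the Kirchhoff condition at every other vertex, that is, their outward derivatives there sum to zero. This operator is self-adjoint, with eigenvalues $0\le\nu_1\le\nu_2\le\cdots$ and an orthonormal basis of eigenfunctions $\phi_j$. Its quadratic form is $\int_G(u')^2$, defined on the functions in $H^1(G)$ that vanish on $V_D$ (Berkolaiko & Kuchment, 2013).

For real $s\ge1$, writing $u_j=\int_Gu\phi_j$, set
$$J(u,v)=\sum_j\nu_j^su_jv_j,\qquad J(u)=J(u,u),\qquad H=\{u\in L^2(G):J(u)<\infty\}.$$
With squared norm $\|u\|^2_{L^2(G)}+J(u)$, the space $H$ is a Hilbert space, continuously embedded in $H^1(G)$ and hence in $C^0(G)$. For $s=2$ we have $J(u)=\int_G(u'')^2$, and $H$ is the space $H^2_{NK}(G)$ or $H^2_{NK,0}(G)$ of Clemente et al. (2026). Their nonzero Dirichlet data reduce to this case on subtracting the edgewise linear function that satisfies the vertex conditions.

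### 2.2. *Poincaré inequalities over arbitrary graphs*

**Definition 1.** *For $k\ge1$, the Poincaré constant $c_k$ is the infimum of the numbers $c$ such that $\|u\|_\infty^2\le cJ(u)$ on some closed subspace of $H$ of codimension at most $k$. The oscillation constant is*
$$\omega=\sup\left[\{u(x)-u(z)\}^2:\ x,z\in G,\ u\in H,\ J(u)\le1\right].$$

Thus $c_k$ is a squared Gelfand width. Let $r_m$ be the least radius for which $m$ closed balls cover $G$. The proofs for this section are in Section A of the Supplementary Material.

**Theorem 1 (Poincaré inequalities).** *For every $G$, $V_D$ and $s\ge1$, and all integers $k,m\ge1$,*
$$\omega\le L^{2s-1},\qquad c_k\le(L/k)^{2s-1},\qquad c_{m+k-1}\le r_m^s(L/k)^{s-1}.$$

### 2.3. *Trees and grids*

A subtree of a tree is a nonempty closed connected subset. Two subtrees are non-overlapping if they share at most one point.

**Definition 2.** *Let $G$ be a tree and put $t_{xz}(y)=\{d(x,y)-d(z,y)\}/2$. The moment of inertia of a subtree $Q$ is*
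$$I(Q)=\max_{x,z\in Q}\ \min_{a\in\mathbb R}\int_Q(t_{xz}-a)^2 .$$
*We denote by $I_k$ the supremum of $\min_iI(Q_i)$ over non-overlapping subtrees $Q_1,\dots,Q_k$ of $G$.*

To compute $I(Q)$, one projects the length of $Q$ onto a path, takes the second moment about the centre of mass, and maximizes over paths. A segment of length $\ell$ has $I=\ell^3/12$.

The $(N,\ell)$-grid, for $N\ge2$, has vertices $\ell\{1,\dots,N\}^2$ and straight edges between nearest neighbours. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ denote relations that hold up to absolute constants.

**Theorem 2.** *Let $s=2$ and $V_D=\emptyset$.*

(a) *If $G$ is a tree, then $\omega=I_1$ and $c_{4k}\le I_k$ for all $k\ge1$.*

(b) *If $G$ is the $(N,\ell)$-grid and $t_k=N^2\ell^3k^{-1}\min(1,N^4/k^2)$, then for all $k\ge1$*
$$\omega\asymp t_1,\qquad c_k\lesssim t_k,\qquad (L\nu_{k+1}^2)^{-1}\gtrsim t_k/k .$$

## 3. Nonparametric regression over graphs

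### 3.1. *Statistical model*

We observe $y_i=f_0(p_i)+\varepsilon_i$ for $i=1,\dots,n$, where $p_i\in G$ and $f_0\in H$. Given the locations, the errors are centred and uncorrelated, with variances at most $\sigma^2$, where $\sigma>0$. For $\lambda>0$, the estimator is
$$\hat f=\underset{f\in H}{\arg\min}\left[\frac1n\sum_{i=1}^n\{y_i-f(p_i)\}^2+\lambda J(f)\right].\tag{1}$$
It exists and is unique. Given $R>0$, we write
$$A=R^2L^{2s-1},\qquad\beta=\frac{2s}{2s+1},$$
so that $\beta=4/5$ for the second-derivative penalty. The proofs for this section are in Section B of the Supplementary Material.

### 3.2. *Risk bounds*

**Theorem 3.** *Let $p_1,\dots,p_n$ be independent with an arbitrary common distribution $\mu$ on $G$. For all $n,k\ge1$ and $\lambda>0$, with $B=1+(1+\omega/\lambda)/n$,*
$$\mathbb E\|\hat f-f_0\|^2_{L^2(\mu)}\le\frac{B^2}{4}\lambda J(f_0)+\frac{B\sigma^2}{n}\left(k+\frac{c_k}{\lambda}\right).$$

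**Corollary 1.** *In the setting of Theorem 3, suppose that $J(f_0)\le R^2$. Take $k=\lceil(nA/\sigma^2)^{1-\beta}\rceil$ and $\lambda=L^{2s-1}(k^{-2s}+n^{-1})$. Then, for every graph, every $\mu$ and every $n$,*
$$\mathbb E\|\hat f-f_0\|^2_{L^2(\mu)}\le9\left\{A^{1-\beta}\left(\frac{\sigma^2}{n}\right)^{\beta}+\frac{A+\sigma^2}{n}\right\}.$$

The distribution $\mu$ may have atoms or vanish on parts of the graph. If it has a density bounded below by $k_1>0$, dividing by $k_1$ gives a bound in $L^2(G)$. The next result treats deterministic locations.

**Theorem 4.** *Let the locations be deterministic, and let $h,\theta>0$. Suppose that $G$ is a finite union of closed connected sets $G_j$, with lengths $|G_j|\in(0,h]$ and finite pairwise intersections. Suppose that each $G_j$ can be assigned at least $\theta n|G_j|/L$ of the observations located in it, with no observation assigned twice. Then, for all $k\ge1$ and $\lambda>0$,*
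$$\mathbb E\|\hat f-f_0\|^2_{L^2(G)}\le\max\left\{\frac{4L}{\theta},\frac{(2h)^{2s}}{\lambda}\right\}\left\{\lambda J(f_0)+\frac{\sigma^2}{n}\left(k+\frac{c_k}{\lambda}\right)\right\}.$$

Let $F_n$ be the empirical distribution of the locations and $F$ a distribution on $G$. Let $d_n$ be the supremum of $|F_n(U)-F(U)|$ over open subintervals $U$ of edges. This is at most twice the discrepancy of Clemente et al. (2026), read edge by edge as in the proof of their Theorem 3.

**Corollary 2.** *Fix $G$ and $f_0\in H$. Suppose that the locations are deterministic, that $F$ has a density bounded below by $k_1>0$, and that $d_n\to0$. With $\lambda_n=n^{-\beta}+d_n^{2s}$,*
$$\mathbb E\|\hat f-f_0\|^2_{L^2(G)}=O(n^{-\beta}+d_n^{2s}).$$

For $s=2$ this gives $O(n^{-4/5})$ when $d_n=O(n^{-1/5})$, in place of $O(n^{-2/3})$ when $d_n=o(n^{-2/3})$.

### 3.3. *Optimality and the role of geometry*

For independent locations with distribution $\mu$, and independent $N(0,\sigma^2)$ errors that are independent of the locations, define
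$$M_n(G,\mu)=\inf_{\tilde f}\sup_{J(f_0)\le R^2}\mathbb E\|\tilde f-f_0\|^2_{L^2(\mu)},\qquad M_n(G)=\sup_\mu M_n(G,\mu).$$
The infimum is over all estimators, which may use knowledge of $\mu$. For the estimator (1), define
$$U_n(G)=\inf_{\lambda>0}\ \sup\ \mathbb E\|\hat f-f_0\|^2_{L^2(\mu)},$$
where the supremum is over all $\mu$, all $f_0$ with $J(f_0)\le R^2$ and all errors allowed in Section 3.1. Clearly $M_n(G)\le U_n(G)$. Let $\mu_G$ denote the uniform distribution on $G$.

**Theorem 5.** *If $nA/\sigma^2\ge|E|^{2s+1}$, then*
$$M_n(G,\mu_G)\ge\tfrac12(4\pi)^{-2s}A^{1-\beta}(\sigma^2/n)^\beta .$$

If also $n\ge(A/\sigma^2)^{2s}$, the first term in Corollary 1 dominates, and that corollary is sharp up to a factor depending only on $s$. The next theorem identifies exactly when its rate can be improved if the graph changes with $n$.

**Theorem 6.** *Fix $s\ge1$, $R$ and $\sigma$, and put $h_n=n^{-1/(2s+1)}$. Let $G_n$ be any sequence of connected graphs of length one, with $V_D=\emptyset$. The following are equivalent:*

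(i) *for every $\delta>0$ and all large $n$, the graph $G_n$ is covered by at most $\delta/h_n$ closed balls of radius $\delta h_n$;*

(ii) *$U_n(G_n)=o(n^{-\beta})$;*

(iii) *$M_n(G_n,\mu_{G_n})=o(n^{-\beta})$.*

On trees and grids the risk can be determined at every sample size.

**Theorem 7.** *Let $s=2$ and $V_D=\emptyset$. The following relations hold with absolute constants, for all $n\ge1$ and $R,\sigma>0$.*

(a) *For every tree $G$,*
$$M_n(G)\asymp U_n(G)\asymp\frac{R^2I_1}{n}+\inf_{k\ge1}\left(\frac{\sigma^2k}{n}+\frac{R^2I_k}{k}\right).$$

(b) *For the $(N,\ell)$-grid, with $A_0=R^2N^2\ell^3$,*
$$M_n(G)\asymp U_n(G)\asymp\frac{A_0+\sigma^2}{n}+\min\left\{A_0^{1/3}\left(\frac{\sigma^2}{n}\right)^{2/3},\ (A_0N^4)^{1/5}\left(\frac{\sigma^2}{n}\right)^{4/5}\right\}.$$

*Remark 1.* By Theorem 2, $A_0$ is the order of the largest squared range of a function with $J(f_0)\le R^2$. When $A_0=\sigma^2$, the risk on a grid is of order $\sigma^2n^{-2/3}$, the rate for a planar domain, until $n$ reaches the order of $|E|^3$. Only then does the exponent $4/5$ appear.

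*Remark 2.* Consider a star with $K$ edges of length $\ell$. Taking for $a$ the value of $t_{xz}$ at the centre gives $I_1\le2\ell^3/3$. Also $I_k\le(L/k)^3$, and splitting the edges into equal segments gives matching lower bounds. Hence $I_k\asymp\ell^3\min(1,K^3/k^3)$. When $R^2\ell^3=\sigma^2$, the risk is of order $\sigma^2\min(n^{-1/2},K^{3/5}n^{-4/5})$.

## 4. Nonparametric density estimation over graphs

### 4.1. *Statistical model*

In this section $V_D=\emptyset$. The points $p_1,\dots,p_n$ are independent with density $e^{g_0}$, where $g_0\in H$. The estimator and the loss are
$$\hat g=\underset{g\in H}{\arg\min}\left\{-\frac1n\sum_{i=1}^ng(p_i)+\int_Ge^g+\lambda J(g)\right\},\tag{2}$$
$$D_{sKL}(g_0,g)=\int_G(e^g-e^{g_0})(g-g_0).$$
The proofs for this section are in Section C of the Supplementary Material.

### 4.2. *Risk bounds and optimality*

**Theorem 8.** *For all $n\ge1$ and $\lambda>0$, problem (2) has a unique solution, $e^{\hat g}$ is a density, and for all $k\ge1$*
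$$\mathbb E\,D_{sKL}(g_0,\hat g)\le2\lambda J(g_0)+\frac8n\left(1+\frac{256\,\omega}{n\lambda}\right)^2\left(k+\frac{c_k}{\lambda}\right).$$

**Corollary 3.** *Suppose that $J(g_0)\le R^2$. Take $k=\lceil(nA)^{1-\beta}\rceil$ and $\lambda=L^{2s-1}(k^{-2s}+256/n)$. Then, for every graph and every $n$,*
$$\mathbb E\,D_{sKL}(g_0,\hat g)\le66\,A^{1-\beta}n^{-\beta}+\frac{512A+64}{n}.$$

*Remark 3.* Assumption 4 of Clemente et al. (2026), which constrains the estimator, is not needed. The minimum of the true density does not enter the bound either, although it may be exponentially small in $R$. On a fixed graph, with $s=2$ and $1/n\le\lambda\le1$, the choice $k=\lceil\lambda^{-1/4}\rceil$ gives $O(\lambda+n^{-1}\lambda^{-1/4})$ in expectation. Their Theorem 7 gives $O(\lambda+n^{-1}\lambda^{-1/2})$ in probability.

**Theorem 9.** *If $A\le1$ and $nA\ge|E|^{2s+1}$, then every estimator $\tilde g$ satisfies*
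$$\sup_{g_0}\mathbb E\,D_{sKL}(g_0,\tilde g)\ge\tfrac16(6\pi)^{-2s}A^{1-\beta}n^{-\beta},$$
*where the supremum is over log-densities with $J(g_0)\le R^2$.*

Since these classes increase with $R$, the exponent $\beta$ is optimal on every fixed graph and for every $R>0$.

## 5. Discussion

Total length alone guarantees the one-dimensional rate for both estimators. Junctions, cycles and short edges cannot spoil this guarantee, and Theorems 6 and 7 describe when they make regression easier.

The results have several limitations. The smoothing parameters giving the finite-sample optimal bounds depend on $R$ and, in regression, on $\sigma$. We have not analysed cross-validation or finite element error, although for regression with $s=1,2$ the latter can be avoided by the method of Bolin et al. (2026). Theorem 7(a) concerns the least favourable design, and a particular design may be easier. For graphs other than trees and grids we have the criterion of Theorem 6, but no geometric formula for the risk. Finally, the dependence of Corollary 3 on $A$ is shown to be optimal only under the conditions of Theorem 9.

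---

# Supplementary Material

Throughout, $\|\cdot\|$ without a subscript is the norm of $L^2(G)$.

## A. Proofs of Section 2

### A.1. *A partition lemma*

In a rooted tree, the top of a subtree is its point nearest to the root.

**Lemma 1.** *Let $T$ be a finite rooted metric tree. Let $\Phi$ be a nondecreasing function of subtrees that vanishes on single points. Assume that, for $Q\subset Q'$, the difference $\Phi(Q')-\Phi(Q)$ tends to zero uniformly with the length of $Q'\setminus Q$. Let $\tau>0$, and suppose that $T$ does not contain $k$ non-overlapping subtrees with $\Phi\ge\tau$.*

*Then $T$ is the union of at most $2k-1$ non-overlapping subtrees of positive length, called cells, each with $\Phi\le\tau$. At most $k-1$ points other than the root are tops of cells.*

*Proof.* Start with $T'=T$, and repeat the following step while $\Phi(T')>\tau$.

Let $T'_x$ consist of $x$ and its descendants in $T'$. The map $x\mapsto\Phi(T'_x)$ is upper semicontinuous, by continuity when $x$ is approached through its ancestors and by monotonicity when it is approached through its descendants. Hence there is a point $x$ of greatest depth with $\Phi(T'_x)\ge\tau$.

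Write $T'_x=B_1\cup\dots\cup B_q$, with one closed branch for each downward direction at $x$. Every $y\ne x$ in $B_i$ has $\Phi(T'_y)<\tau$, and letting $y\to x$ gives $\Phi(B_i)\le\tau$. Let $j$ be the least index with $\Phi(B_1\cup\dots\cup B_j)\ge\tau$. Declare $B_j$ a cell, and also $B_1\cup\dots\cup B_{j-1}$ if $j>1$. Remove these cells from $T'$, keeping the point $x$.

The sets $B_1\cup\dots\cup B_j$ from different steps are non-overlapping and have $\Phi\ge\tau$, so there are at most $k-1$ steps. The final $T'$ contains the root, and is the last cell if it has positive length. $\square$

### A.2. *Proof of Theorem 1*

Hölder's inequality in the eigenbasis gives $\|u'\|^2\le\|u\|^{2(1-1/s)}J(u)^{1/s}$. Therefore, for $u\in H$ and $a>0$,
$$\|u\|^2\le a\|u'\|^2\quad\Longrightarrow\quad\|u'\|^2\le a^{s-1}J(u).\tag{A.1}$$

Integration along a path gives $\{u(x)-u(z)\}^2\le L\|u'\|^2$. To bound $\omega$ we may assume that $u$ has a zero, subtracting a constant if $V_D=\emptyset$. Then (A.1) applies with $a=L^2$, and $\omega\le L^{2s-1}$ follows.

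Let $S$ be the set of centres of $m$ balls of radius $r_m$ covering $G$, and regard its points as vertices. Choose a forest of shortest paths joining every vertex to $S$. Consider an edge outside the forest, with endpoints $v,w$ and length $\ell_e$. Cut it at the distance $t\in[0,\ell_e]$ from $v$ for which
$$d(v,S)+t=d(w,S)+\ell_e-t,$$
leaving the two pieces attached to $v$ and $w$ respectively. After cutting all such edges, identify the points of $S$ to a single root. The result is a tree $T$ of length $L$, in which the depth of a point is its distance from $S$ in $G$, hence at most $r_m$. Every $u\in H$ vanishing on $S$ lifts to a continuous function on $T$, with the same integrals of $u^2$ and $(u')^2$.

Apply Lemma 1 with $\Phi$ equal to length and $\tau>L/k$. Require $u$ to vanish on $S$ and at the tops of all cells. These are at most $m+k-1$ continuous linear conditions.

Each point of a cell $Q$ is joined to its top, within $Q$, by a path of length at most $r=\min(r_m,\tau)$. Thus
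$$\sup_Qu^2\le r\int_Q(u')^2 .$$
Integrating over $Q$ and summing over cells gives $\|u\|^2\le r\tau\|u'\|^2$. By (A.1),
$$\|u\|_\infty^2\le r\|u'\|^2\le r^s\tau^{s-1}J(u).$$
Let $\tau\downarrow L/k$. The bound $r\le r_m$ gives the third inequality of the theorem. The bound $r\le\tau$, with $m=1$, gives the second. $\square$

### A.3. *Proof of Theorem 2(a)*

**Lemma 2.** *Let $Q$ be a subtree of positive length, regarded as a graph in its own right. Every $u\in H^2_{NK}(Q)$ satisfies*
$$\max_{x,z\in Q}\{u(z)-u(x)\}^2\le I(Q)\int_Q(u'')^2,$$
*with equality for some nonconstant $u$.*

*Proof.* The function $t_{xz}$ has derivative one along the path from $x$ to $z$, and zero elsewhere. Let $\bar t$ be its mean over $Q$. Integrating by parts with the Kirchhoff conditions,
$$u(z)-u(x)=\int_Qu't_{xz}'=-\int_Qu''(t_{xz}-\bar t).$$
The inequality follows from the Cauchy–Schwarz inequality. For equality, take $x,z$ attaining $I(Q)$ and solve $-u''=t_{xz}-\bar t$ in $H^2_{NK}(Q)$. This is possible because the right-hand side has mean zero. $\square$

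Since $I$ is nondecreasing, $I_1=I(G)$, and Lemma 2 gives $\omega=I_1$.

Suppose that $Q\subset Q'$ differ by length $\epsilon$. Moving $x,z\in Q'$ to their nearest points in $Q$ changes $t_{xz}$ by at most $\epsilon$, so $I(Q')-I(Q)\lesssim L^2\epsilon$. We may therefore root $G$ anywhere and apply Lemma 1 with $\Phi=I$ and any $\tau>I_k$.

For each cell $Q$, impose two conditions on $u\in H$ at the top of $Q$: the value of $u$ is zero, and its outward derivatives along the directions belonging to $Q$ sum to zero. These are fewer than $4k$ continuous linear conditions.

Under these conditions, $u|_Q\in H^2_{NK}(Q)$ for every cell. Indeed, the Kirchhoff condition at the top has been imposed. Let $p$ be any other point of $Q$. The upward direction at $p$ belongs to $Q$, so every other cell containing $p$ has top $p$. The derivatives into each of those cells sum to zero, and so do the derivatives over all directions at $p$. Hence the derivatives into $Q$ sum to zero.

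As $u$ vanishes at the top of each cell, Lemma 2 gives $\|u\|_\infty^2\le\tau J(u)$. Letting $\tau\downarrow I_k$ proves that $c_{4k}\le I_k$. $\square$

### A.4. *Proof of Theorem 2(b)*

We first record a bound valid on every graph. Imposing Dirichlet conditions at all vertices can only raise the eigenvalues. The number of $\nu_j\le y^2$ is therefore at least $\sum_e\lfloor\ell_ey/\pi\rfloor\ge Ly/\pi-|E|$, where $\ell_e$ is the length of $e$. Hence
$$\nu_j\le\pi^2(j+|E|)^2/L^2.\tag{A.2}$$

On the grid, $N^2\le|E|\le2N^2$ and $L=|E|\ell$. The combinatorial Laplacian $\Lambda$ has eigenvalues
$$4\sin^2\frac{\pi a}{2N}+4\sin^2\frac{\pi b}{2N}\asymp\frac{a^2+b^2}{N^2},\qquad0\le a,b<N.$$
It has an orthonormal basis of eigenvectors that are products of cosines, with entries bounded by $2/N$. In increasing order, the eigenvalues satisfy $\zeta_1=0$ and $\zeta_j\asymp j/N^2$ for $2\le j\le N^2$.

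Let $u\in H$, and let $\mathbf u$ be its vector of vertex values. Let $\psi_v$ be the edgewise linear function equal to one at the vertex $v$ and zero at all other vertices. Integration by parts gives $(\Lambda\mathbf u)_v=-\ell\int_Gu''\psi_v$. Since $\int_G\psi_v\le2\ell$ and $\sum_v\psi_v=1$, the Cauchy–Schwarz inequality yields $|\Lambda\mathbf u|^2\le2\ell^3J(u)$.

If $k\le N^2$ and $\mathbf u$ is orthogonal to the first $k$ eigenvectors, it follows that
$$\max_v\mathbf u_v^2\le\frac4{N^2}\sum_{j>k}\zeta_j^{-2}\,|\Lambda\mathbf u|^2\lesssim\frac{N^2\ell^3}{k}J(u).$$
On each edge, the squared difference between $u$ and its linear interpolant is at most $\ell^3J(u)$. Thus $c_k\lesssim t_k$ for $k\le N^2$. The case $k=1$, after subtracting the mean of $\mathbf u$, also gives $\omega\lesssim t_1$. For $k>N^2$, Theorem 1 gives $c_k\le(L/k)^3\le8t_k$.

An edgewise linear function $u$ has $\|u'\|^2=\mathbf u^\top\Lambda\mathbf u/\ell$. It also has $\|u\|^2\ge\ell|\mathbf u|^2/3$, because all degrees are at least two. By the min–max principle,
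$$\nu_{k+1}\le3\zeta_{k+1}/\ell^2\lesssim k/(N\ell)^2\qquad(k<N^2).$$
For $k\ge N^2$, (A.2) gives $\nu_{k+1}\lesssim k^2/L^2$. In both cases $(L\nu_{k+1}^2)^{-1}\gtrsim t_k/k$.

Finally, $\phi_2$ has a zero and $\|\phi_2\|^2_\infty\ge1/L$. Hence $\omega\ge(L\nu_2^2)^{-1}\gtrsim t_1$. $\square$

## B. Proofs of Section 3

### B.1. *Preliminaries*

**Lemma 3.** *Let $\mu$ be a finite measure on $G$ and let $a>0$. Let $\mathcal A$ be an inner product inducing the topology of $H$, with $\mathcal A(u,u)\ge\int u^2d\mu+aJ(u)$. If $K_x$ represents evaluation at $x$ with respect to $\mathcal A$, then for all $k\ge1$*
$$\int K_x(x)\,d\mu(x)\le k+\mu(G)c_k/a .$$

*Proof.* Let $c>c_k$, and let $W$ be a corresponding subspace from Definition 1. Take an $\mathcal A$-orthonormal basis $(e_j)$ of its $\mathcal A$-orthogonal complement, which has at most $k$ elements. Then
$$K_x(x)=\sum_je_j(x)^2+\sup_{u\in W\setminus\{0\}}\frac{u(x)^2}{\mathcal A(u,u)}\le\sum_je_j(x)^2+\frac ca .$$
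Integrate, use $\int e_j^2d\mu\le1$, and let $c\downarrow c_k$. $\square$

Put
$$\mathcal A_n(u,v)=\sum_{i=1}^nu(p_i)v(p_i)+n\lambda J(u,v).$$
We have $|u(x)|\le|n^{-1}\sum_iu(p_i)|+\{\omega J(u)\}^{1/2}$, so the Cauchy–Schwarz inequality gives
$$u(x)^2\le\frac{1+\omega/\lambda}{n}\,\mathcal A_n(u,u).\tag{B.1}$$
Hence $\mathcal A_n$ is an inner product inducing the topology of $H$. By the Riesz theorem, (1) has a unique solution, and
$$\mathcal A_n(\hat f-f_0,v)=\sum_{i=1}^n\varepsilon_iv(p_i)-n\lambda J(f_0,v)\qquad(v\in H).\tag{B.2}$$
In the rest of Section B, $K_x$ represents evaluation at $x$ with respect to $\mathcal A_n$.

### B.2. *Proofs of Theorem 3 and Corollary 1*

Draw $x=p_{n+1}$ from $\mu$, independently of the data, and set
$$\mathcal A^+(u,v)=\mathcal A_n(u,v)+u(x)v(x).$$
Let $K^+_y$ represent evaluation at $y$ with respect to $\mathcal A^+$. Define $b\in H$ by $\mathcal A^+(b,v)=-n\lambda J(f_0,v)$ for all $v\in H$. Both $K^+$ and $b$ are symmetric functions of $p_1,\dots,p_{n+1}$.

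Let $q=K_x(x)$. By (B.1), $1+q\le B$. Since $\mathcal A^+(K_x,v)=(1+q)v(x)$ for all $v$, we have $K_x=(1+q)K_x^+$. Taking $v=K_x$ in (B.2) gives
$$\hat f(x)-f_0(x)=\sum_{i=1}^n\varepsilon_iK_x(p_i)+(1+q)b(x).$$
Moreover,
$$\sum_{i=1}^nK_x(p_i)^2\le\mathcal A_n(K_x,K_x)=q=(1+q)K^+_x(x).$$
Taking expectations first over the errors, and then using exchangeability of the locations,
$$\mathbb E\|\hat f-f_0\|^2_{L^2(\mu)}\le\frac1{n+1}\,\mathbb E\sum_{i=1}^{n+1}\left\{B^2b(p_i)^2+B\sigma^2K^+_{p_i}(p_i)\right\}.$$
The definition of $b$ gives
$$\sum_{i=1}^{n+1}b(p_i)^2=-n\lambda\{J(f_0,b)+J(b)\}\le n\lambda J(f_0)/4 .$$
Lemma 3, applied to the measure $\sum_{i\le n+1}\delta_{p_i}$, gives
$$\sum_{i=1}^{n+1}K^+_{p_i}(p_i)\le k+\frac{(n+1)c_k}{n\lambda}.$$
The last three displays prove Theorem 3.

Now let $t\ge c_k$ and $w\ge\omega$, and take $\lambda=t/k+w/n$. Then $B\le3$ and $c_k/\lambda\le k$. For $J(f_0)\le R^2$ we obtain
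$$\mathbb E\|\hat f-f_0\|^2_{L^2(\mu)}\le\frac94R^2\left(\frac tk+\frac wn\right)+\frac{6\sigma^2k}{n}.\tag{B.3}$$
By Theorem 1 we may take $t=(L/k)^{2s-1}$ and $w=L^{2s-1}$. For the value of $k$ in Corollary 1, both $Ak^{-2s}$ and $\sigma^2(k-1)/n$ are at most $A^{1-\beta}(\sigma^2/n)^\beta$. The corollary follows. $\square$

### B.3. *Proofs of Theorem 4 and Corollary 2*

By (B.2), $\hat f-f_0=\sum_i\varepsilon_iK_{p_i}+b_0$, where $b_0$ represents $-n\lambda J(f_0,\cdot)$ with respect to $\mathcal A_n$. The Cauchy–Schwarz inequality gives $\mathcal A_n(b_0,b_0)\le n\lambda J(f_0)$. Together with Lemma 3, this yields
$$\mathbb E\,\mathcal A_n(\hat f-f_0,\hat f-f_0)\le n\lambda J(f_0)+\sigma^2(k+c_k/\lambda).\tag{B.4}$$

For $u\in H$ and $x,p_i\in G_j$, we have $u(x)^2\le2u(p_i)^2+2h\int_{G_j}(u')^2$. Average over the observations assigned to $G_j$, integrate over $x\in G_j$, and sum over $j$. This gives
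$$\|u\|^2\le\frac{2L}{\theta n}\sum_iu(p_i)^2+2h^2\|u'\|^2 .$$
Applying $y\le1+y^s$ to $y=4h^2\nu_j$ gives $4h^2\|u'\|^2\le\|u\|^2+(2h)^{2s}J(u)$. Therefore
$$\|u\|^2\le\frac{4L}{\theta n}\sum_iu(p_i)^2+(2h)^{2s}J(u)\le\max\left\{\frac{4L}\theta,\frac{(2h)^{2s}}\lambda\right\}\frac{\mathcal A_n(u,u)}n .$$
Combining this with (B.4) proves Theorem 4.

For Corollary 2, let $a_n=\lambda_n^{1/(2s)}$. Then $a_n\to0$ and $a_n\ge\max\{d_n,n^{-1/(2s+1)}\}$. For large $n$, divide each edge into intervals $G_j$ with lengths between $2a_n/k_1$ and $4a_n/k_1$. The interior of $G_j$ has empirical mass at least $k_1|G_j|-d_n\ge k_1|G_j|/2$.

Apply Theorem 4 with $\theta=k_1L/2$, $h=4a_n/k_1$ and $k=\lceil1/a_n\rceil$. By Theorem 1, $c_k/\lambda_n=O(1/a_n)$. The risk is therefore $O\{\lambda_n+(na_n)^{-1}\}=O(\lambda_n)$. $\square$

### B.4. *Proof of Theorem 5*

We use the following form of Assouad's argument. Let $P_\alpha$, for $\alpha\in\{-1,1\}^k$, be laws of the data. Suppose that their Kullback–Leibler divergence is at most $1/2$ whenever the indices differ in one coordinate. Then, for any statistics $T_j$ and any $b>0$,
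$$\max_\alpha\sum_{j=1}^k\mathbb E_\alpha(T_j-b\alpha_j)^2\ge kb^2/2.\tag{B.5}$$
Indeed, Pinsker's inequality gives $\int\min(dP_\alpha,dP_{\alpha'})\ge1/2$ for such a pair, while $(T_j-b)^2+(T_j+b)^2\ge2b^2$. Averaging over $\alpha$ proves (B.5).

**Lemma 4.** *Let $W\subset H$ have dimension $k$. Suppose that $\|\cdot\|_{L^2(\mu)}$ is a norm on $W$, and that $\|u\|^2_{L^2(\mu)}\ge\vartheta J(u)$ on $W$ for some $\vartheta>0$. Then*
$$M_n(G,\mu)\ge\frac12\min\left(\frac{\sigma^2k}{4n},\ R^2\vartheta\right).$$

*Proof.* Let $(e_j)$ be an $L^2(\mu)$-orthonormal basis of $W$. Put $f_\alpha=b\sum_j\alpha_je_j$, where $b^2=\min\{\sigma^2/(4n),R^2\vartheta/k\}$. Then $J(f_\alpha)\le R^2$, and neighbouring laws have divergence $2nb^2/\sigma^2\le1/2$. Apply Bessel's inequality and (B.5) with $T_j=\int\tilde fe_j\,d\mu$. $\square$

Let $y=(nA/\sigma^2)^{1-\beta}\ge|E|$ and $k=\lceil y\rceil\le2y$. By (A.2), $\nu_k\le(2\pi k/L)^2$. Lemma 4 therefore applies to $\mu_G$ and the span of $\phi_1,\dots,\phi_k$, with $\vartheta=L^{2s-1}(2\pi k)^{-2s}$. Since
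$$\sigma^2y/n=Ay^{-2s}=A^{1-\beta}(\sigma^2/n)^\beta,$$
Theorem 5 follows. $\square$

### B.5. *Proof of Theorem 6*

Write $h=h_n$, so that $n^{-\beta}=h^{2s}=(nh)^{-1}$.

Assume (i). Fix $\epsilon\in(0,1)$ and put $k=\lceil\epsilon/h\rceil$. Using (i) with $\delta=\epsilon^2$ gives $r_k\le\epsilon^2h$ for large $n$. By Theorem 1,
$$c_{2k}/k\le(r_k/k)^s\le\epsilon^sh^{2s}.$$
Now apply (B.3), with $2k$ in place of $k$ and $w=1$, to obtain
$$U_n(G_n)\lesssim(R^2+\sigma^2)(\epsilon h^{2s}+n^{-1}).$$
Since $\epsilon$ is arbitrary, (ii) holds. That (ii) implies (iii) is immediate.

Suppose that (i) fails for some $\delta>0$. For infinitely many $n$, a maximal set of points with mutual distances greater than $\delta h$ then has $m>\delta/h$ elements. We may assume that $m\ge2$. The open balls of radius $r=\delta h/2$ about these points are disjoint. At least $k=\lceil m/2\rceil$ of them have length at most $2/m\le2h/\delta$.

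For the centre $x$ of each such ball, let $v=\max\{r-d(x,\cdot),0\}$. Then $\|v'\|^2\le2h/\delta$. The ball contains a geodesic of length $r$ starting at $x$, so $\|v\|^2\ge r^3/3$. These $k$ functions are nonzero on disjoint sets, and the min–max principle gives $\nu_k\le48\delta^{-4}h^{-2}$.

Lemma 4, applied to the span of $\phi_1,\dots,\phi_k$, yields
$$M_n(G_n,\mu_{G_n})\ge\tfrac12\min\{\sigma^2\delta/8,\ R^2(\delta^4/48)^s\}\,n^{-\beta}$$
for infinitely many $n$. Hence (iii) fails. $\square$

### B.6. *Proof of Theorem 7*

For a tree put $t_k=I_k$, and for a grid let $t_k$ be as in Theorem 2(b). In both cases $\omega\asymp t_1$ and $c_{4k}\lesssim t_k$. By (B.3),
$$M_n(G)\le U_n(G)\lesssim\frac{R^2t_1}{n}+\inf_{k\ge1}\left(\frac{\sigma^2k}n+\frac{R^2t_k}k\right).\tag{B.6}$$
We show that each of the two terms on the right is $\lesssim M_n(G)$.

*The first term.* Let $w<\omega$. Since $H$ contains the constants, there are $u\in H$ and $x,z\in G$ with $J(u)\le1$, $u(z)=0$ and $u(x)^2>w$. Let $\mu$ give mass $1/(2n)$ to $x$ and the remaining mass to $z$.

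With probability at least $1/2$, all locations equal $z$. On that event the data have the same law under $f_0=Ru$ and $f_0=-Ru$. The average of the two risks is thus at least $R^2w/(4n)$. Hence $M_n(G)\ge R^2\omega/(4n)$.

*The second term.* We claim that
$$M_n(G)\gtrsim\min\left\{\frac{\sigma^2(k+1)}n,\ \frac{R^2t_k}k\right\}\qquad(k\ge1).\tag{B.7}$$
For a grid, apply Lemma 4 to $\mu_G$ and the span of $\phi_1,\dots,\phi_{k+1}$, and use Theorem 2(b).

For a tree, let $0<\tau<I_k$ and choose non-overlapping subtrees $Q_1,\dots,Q_k$ with $I(Q_i)\ge\tau$. Lemma 2 provides $u_i\in H^2_{NK}(Q_i)$ and $x_i,z_i\in Q_i$ such that
$$\int_{Q_i}(u_i'')^2=1,\qquad u_i(z_i)-u_i(x_i)\ge\tau^{1/2}.$$
As $G$ is a tree, each component of $G\setminus Q_i$ is attached to $Q_i$ at a single point. We can therefore extend $u_i$ continuously by a constant on each component. The extension satisfies the Kirchhoff conditions, so it belongs to $H$. For $j\ne i$ it is constant on $Q_j$, and $J(u_i,u_j)=0$.

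Let $\mu=(2k)^{-1}\sum_i(\delta_{x_i}+\delta_{z_i})$. For $u=a_0+\sum_ia_iu_i$,
$$\|u\|^2_{L^2(\mu)}\ge\frac1{4k}\sum_{i=1}^k\{u(z_i)-u(x_i)\}^2\ge\frac\tau{4k}\sum_{i=1}^ka_i^2=\frac{\tau}{4k}J(u).$$
The left-hand side vanishes only if $a_0=\dots=a_k=0$. Lemma 4, in dimension $k+1$, now gives (B.7) on letting $\tau\uparrow I_k$.

Lemma 4 applied to the constants also gives $M_n(G)\gtrsim\sigma^2/n$. Let $k$ be the least positive integer with $R^2t_k/k\le\sigma^2(k+1)/n$. By (B.7), $M_n(G)\gtrsim R^2t_k/k$. By (B.7) at $k-1$, or by the bound from the constants if $k=1$, we also have $M_n(G)\gtrsim\sigma^2k/n$. Thus all three quantities in (B.6) are comparable, which proves (a).

For (b), note that $R^2t_k/k=\min(A_0k^{-2},A_0N^4k^{-4})$. It remains to use
$$\inf_{k\ge1}(\epsilon k+ak^{-p})\asymp\epsilon+a^{1/(p+1)}\epsilon^{p/(p+1)}\qquad(a,\epsilon>0;\ p=2,4).\qquad\square$$

## C. Proofs of Section 4

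### C.1. *An empirical process bound*

Let $P$ be the distribution with density $e^{g_0}$, let $P_n$ be the empirical distribution, and write $Pu=\int u\,dP$. Equip $H$ with the equivalent Hilbert norm
$$\|u\|_*^2=J(u)+(Pu)^2/\omega,$$
with inner product $\langle\cdot,\cdot\rangle$. In this section $K_x$ represents evaluation at $x$ for this inner product. Since $|u(x)|\le|Pu|+\{\omega J(u)\}^{1/2}$, we have $\|K_x\|_*^2\le\kappa^2:=2\omega$. Define
$$\Sigma=\int K_x\otimes K_x\,dP(x),\qquad\Gamma=(\Sigma+\lambda)^{-1},\qquad m_\lambda=\operatorname{tr}(\Sigma\Gamma),\qquad\eta=\frac{\kappa^2}{n\lambda}.$$
Lemma 3, applied to $\mathcal A(u,u)=Pu^2+\lambda\|u\|_*^2$, gives
$$m_\lambda\le k+c_k/\lambda.\tag{C.1}$$

Where $\hat g$ lies far below $g_0$, the loss grows only linearly in $\hat g-g_0$. We therefore control the empirical process using $\psi(t)=t^2/(1+|t|)$ in place of $t^2$.

**Lemma 5.** *For all $n\ge1$ and $\lambda>0$,*
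$$\mathbb E\sup_{u\in H}\left\{4(P_n-P)u-P\psi(u)-\lambda\|u\|_*^2\right\}\le16(1+128\eta)^2\,\frac{m_\lambda}n .$$

*Proof.* Let $p_1',\dots,p_n'$ be an independent copy of the sample. Put
$$\xi_i=\frac4n(K_{p_i}-K_{p_i'}),\qquad\xi=\sum_i\xi_i .$$
By Jensen's inequality, it suffices to prove the bound with $\langle\xi,u\rangle$ in place of $4(P_n-P)u$. The $\xi_i$ are independent and symmetric, and
$$\|\xi_i\|_*\le\frac{8\kappa}n,\qquad\mathbb E\,\xi_i\otimes\xi_i\preceq\frac{32}{n^2}\Sigma,\qquad\mathbb E\langle\xi_i,\Gamma\xi_i\rangle\le\frac{32m_\lambda}{n^2}.\tag{C.2}$$

*Step 1: truncation.* Let $w_i=\Gamma\xi_i$ and $w=\Gamma\xi$. Set
$$\chi(t)=\tfrac12\tanh(2t),\qquad\rho(t)=t-\chi(t),\qquad Z=\int\rho\{w(x)\}K_x\,dP(x).$$
From $\xi=\Sigma w+\lambda w$ we obtain
$$\langle\xi,u\rangle=P\{\chi(w)u\}+\langle Z+\lambda w,u\rangle .$$
If $|a|\le1/2$, then $at-\psi(t)\le a^2/2$ for all $t$. Indeed, $\psi(t)\ge t^2/2$ for $|t|\le1$, and $\psi(t)\ge|t|/2$ otherwise. Since $|\chi(t)|\le\min(|t|,1/2)$, the supremum is at most
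$$\frac12Pw^2+\frac{\|Z+\lambda w\|_*^2}{4\lambda}\le\frac12\langle\xi,\Gamma\xi\rangle+\frac{\|Z\|_*^2}{2\lambda}.\tag{C.3}$$
Here we used $Pw^2+\lambda\|w\|_*^2=\langle\xi,\Gamma\xi\rangle$. By (C.2), the first term on the right has expectation at most $16m_\lambda/n$.

*Step 2: the truncation error.* As $\rho$ is odd and $w$ is symmetric, $\mathbb EZ=0$. Let $Z_i$ be defined as $Z$, with $w-w_i$ in place of $w$, so that it does not depend on $\xi_i$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), applied to each coordinate in an orthonormal basis, gives
$$\mathbb E\|Z\|_*^2\le\sum_i\mathbb E\|Z-Z_i\|_*^2 .$$
We have $0\le\rho'(t)=\tanh^2(2t)\le\min(1,4t^2)$ and $|\rho''|\le2$. By Taylor's formula, $Z-Z_i=\Sigma_i\Gamma\xi_i+Y_i$, where
$$\Sigma_i=\int\rho'\{(w-w_i)(x)\}\,K_x\otimes K_x\,dP(x),\qquad\|Y_i\|_*\le\kappa Pw_i^2\le\kappa\langle\xi_i,\Gamma\xi_i\rangle .$$

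The operator $\Sigma_i$ is independent of $\xi_i$ and satisfies $0\preceq\Sigma_i\preceq\Sigma$. Hence $\Sigma_i^{1/2}\Gamma\Sigma_i^{1/2}$ has norm at most one. Using also $\Gamma\Sigma\Gamma\preceq\Gamma$,
$$\operatorname{tr}(\Sigma_i\Gamma\Sigma\Gamma\Sigma_i)\le\operatorname{tr}\Sigma_i\le4\kappa^2P(w-w_i)^2\le4\kappa^2\langle\xi-\xi_i,\Gamma(\xi-\xi_i)\rangle .$$
Conditioning on $(\xi_j)_{j\ne i}$ and applying (C.2) twice gives
$$\mathbb E\|\Sigma_i\Gamma\xi_i\|_*^2\le\frac{32}{n^2}\cdot4\kappa^2\cdot\frac{32m_\lambda}n=\frac{4096\,\kappa^2m_\lambda}{n^3}.$$
Since $\langle\xi_i,\Gamma\xi_i\rangle\le64\kappa^2/(n^2\lambda)$, (C.2) also gives
$$\mathbb E\|Y_i\|_*^2\le\frac{2048\,\kappa^4m_\lambda}{n^4\lambda}.$$
Consequently $\mathbb E\|Z\|_*^2/(2\lambda)\le(4096\eta+2048\eta^2)m_\lambda/n$. The right-hand side of (C.3) thus has expectation at most $16(1+256\eta+128\eta^2)m_\lambda/n$, which proves the lemma. $\square$

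### C.2. *Proofs of Theorem 8 and Corollary 3*

The functional in (2) is continuous and strictly convex on $H$. With $y=\min_Gg$, it is at least
$$Le^y-y-\{\omega J(g)\}^{1/2}+\lambda J(g).$$
Its sublevel sets are therefore bounded in $H$, and it has a unique minimizer. Differentiating in the direction of the constants gives $\int_Ge^{\hat g}=1$.

Let $u=\hat g-g_0$ and $D=D_{sKL}(g_0,\hat g)=P\{u(e^u-1)\}$. Since $t(e^t-1)\ge\psi(t)$ for all real $t$, we have $D\ge P\psi(u)$.

Since $Pe^u=1$ and $G$ is connected, the continuous function $u$ has a zero. Hence $(Pu)^2\le\omega J(u)$, and $\|u\|_*^2\le2J(u)$.

Differentiating the functional at $\hat g$ in the direction $u$ gives
$$D+2\lambda J(\hat g,u)=(P_n-P)u .$$
As $2J(\hat g,u)=J(\hat g)+J(u)-J(g_0)$, it follows that
$$D+\lambda J(u)\le\lambda J(g_0)+(P_n-P)u .$$
Doubling this inequality and rearranging,
$$\begin{aligned}D&\le2\lambda J(g_0)+2(P_n-P)u-D-2\lambda J(u)\\&\le2\lambda J(g_0)+\tfrac12\left\{4(P_n-P)u-P\psi(u)-\lambda\|u\|_*^2\right\}.\end{aligned}$$
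Lemma 5 and (C.1), with $128\eta=256\omega/(n\lambda)$, prove Theorem 8.

For the choices in Corollary 3, Theorem 1 gives $256\omega/(n\lambda)\le1$ and $c_k/\lambda\le k$. The risk is therefore at most
$$2Ak^{-2s}+512A/n+64k/n .$$
Both $Ak^{-2s}$ and $(k-1)/n$ are at most $A^{1-\beta}n^{-\beta}$, and the corollary follows. $\square$

### C.3. *Proof of Theorem 9*

We take log-densities with respect to $\mu_G$. This adds $\log L$ to each of them and changes neither the penalty nor the loss.

Let $y=(nA)^{1-\beta}\ge|E|$ and $k=\lceil y\rceil\le2y$, and define $b>0$ by $kb^2=A(3\pi k)^{-2s}$. Then $nb^2\le(3\pi)^{-2}$. The functions $e_j=L^{1/2}\phi_{j+1}$, for $j=1,\dots,k$, are centred and orthonormal in $L^2(\mu_G)$. For $\alpha\in\{-1,1\}^k$, put
$$v_\alpha=b\sum_j\alpha_je_j,\qquad g_\alpha=v_\alpha-\log\int\exp(v_\alpha)\,d\mu_G .$$
By (A.2), $\nu_{k+1}\le(3\pi k/L)^2$, so $J(g_\alpha)\le Lkb^2\nu_{k+1}^s\le R^2$. Each $g_\alpha$ has a zero, and Theorem 1 then gives $\|g_\alpha\|^2_\infty\le A\le1$.

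Let $\alpha,\alpha'$ differ in one coordinate. Write $D=D_{sKL}(g_\alpha,g_{\alpha'})$ and $\Delta=\exp(g_\alpha)-\exp(g_{\alpha'})$. Since $\Delta$ has mean zero and $\int\Delta^2d\mu_G\le eD$,
$$D=\int\Delta\,(v_\alpha-v_{\alpha'})\,d\mu_G\le2b(eD)^{1/2}.$$
The divergence between the corresponding laws of the sample is thus at most $nD\le4enb^2\le1/2$.

Given an estimator $\tilde g$, let $\bar g$ be its truncation to $[-1,1]$. Truncation does not increase the integrand of the loss. By Bessel's inequality,
$$D_{sKL}(g_\alpha,\tilde g)\ge e^{-1}\|\bar g-g_\alpha\|^2_{L^2(\mu_G)}\ge e^{-1}\sum_{j=1}^k\left(\int\bar ge_j\,d\mu_G-b\alpha_j\right)^2 .$$
By (B.5), the maximal risk is at least
$$\frac{kb^2}{2e}\ge\tfrac16(6\pi)^{-2s}A^{1-\beta}n^{-\beta}.\qquad\square$$
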